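# Learning by Distances in an Unknown Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning by distances when the student is not told the metric. The concepts are $n$ vectors in the unit ball of a Banach space $X$, and the student knows $X$ but not the vectors. It may name any linear combination of the concepts, and it then hears the approximate distance from this combination to the target.

We determine the spaces in which such replies help. If $X$ contains almost isometric copies of $\ell_1^m$ for all $m$, exhaustive search is optimal up to a constant factor. In every other infinite dimensional space, the optimal number of queries for a small fixed accuracy is $n^{p/(3p-2)+o(1)}$, where $p\in(1,2]$ is the supremum of the Rademacher types of $X$.

Our student needs only inverse polynomial precision, and it assumes no smoothness of the norm. In particular, the exponent is unchanged when the norm is replaced by an equivalent one.

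## 1 Introduction

In the *learning by distances* model of Ben-David, Itai and Kushilevitz [3], a student locates a target by asking how far its hypotheses are from it. They show that the value of this information depends on the geometry. In a Euclidean space the student can triangulate, while in the discrete metric it must try the concepts one by one. Their students know the metric, and the possibility of doing without it is raised only in a footnote on PAC learning. We ask in which geometries distances are still useful to a student that does not know how they are measured.

As an illustration, think of a sound engineer with $n$ recorded tracks and a client who has one of them in mind. The engineer plays mixtures, and the client says how different each mixture sounds from the desired track. The engineer does not know which tracks sound alike to this client. Even if the client's judgments are Euclidean, they depend on about $n^2/2$ unknown numbers, so learning the metric would cost more than playing all $n$ tracks. Can the engineer get close to the target with far fewer than $n$ trials?

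We answer this question for every infinite dimensional normed geometry. The answer depends on a single classical invariant, the supremum $p$ of the Rademacher types of the space. The number of queries is linear if $p=1$, and it is $n^{p/(3p-2)+o(1)}$ otherwise. Consequently, a space in which $o(n)$ queries suffice allows a polynomial saving.

The student's task is to minimize a convex function of $n$ variables from its values. General methods for this task use at least $n$ values, so here they do not improve on exhaustive search (see [8, 13], and the recent lower bounds in [7, 12]). A weaker dependence on the dimension has been obtained for sparse gradients [19] and for Hessians of small trace [20]. Neither assumption is available to us: the gradients may be dense, and the norm need not be differentiable. Type is known to govern the shattering dimension of linear functionals [10, 15], but those results concern examples that the learner sees as vectors. We know of no earlier characterization, or sublinear bound, for distance queries in general norms.

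The main difficulty is in the upper bound. A difference of two replies gives one value of a supporting functional of the norm. We look for a combination of such functionals that is large on the target and small on most concepts, since the target can then be found by group testing. Averaging $k$ suitable functionals divides the number of tests by $k$. It also multiplies the cost of each test by $k$, so by itself it gains nothing. We therefore shorten the average by sampling, and ask the teacher for *new* functionals that cancel the sampling error. Repeating this makes the error decay geometrically. The type of $X$ controls the cost of averaging, and the type of its dual makes the shortening possible.

Section 2 defines the model. Section 3 states the characterization and proves the lower bound. Section 4 constructs the student, and Section 5 discusses related models.

## 2 Preliminaries

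Throughout, $X$ is an infinite dimensional real Banach space. For coordinate vectors, $|\cdot|_r$ denotes the $\ell_r$ norm, and $|\cdot|=|\cdot|_2$.

**Definition 1:** *An* instance *consists of concepts $c_1,\dots,c_n$ in the unit ball of $X$ and a target $t\in\{c_1,\dots,c_n\}$. A* hypothesis *is a vector $w\in\mathbb R^n$, which stands for the point $h_w=\sum_j w_jc_j$. A teacher of* precision $\gamma$ *answers the query $w$ by any number within $\gamma$ of $\|h_w-t\|_X$.*

A *student* is a randomized Borel strategy that is given $X,n,\varepsilon,\gamma$, asks queries adaptively, and outputs a hypothesis. It *succeeds* if its output satisfies $\|h_w-t\|_X\le\varepsilon$. Let $Q_X(n,\varepsilon,\gamma)$ be the least number of queries with which some student succeeds with probability at least $2/3$, for every instance and every teacher. Exhaustive search gives $Q_X\le n$ whenever $\gamma\le\varepsilon/2$.

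The teacher of [3] also announces *SUCCESS* when a query is $\varepsilon$-close to the target. Our results hold with or without this announcement.

**Definition 2:** *A normed space has* type $p\in[1,2]$, *with constant $T$, if*
$$\mathbb E\Big\|\sum_a s_ax_a\Big\|\le T\Big(\sum_a\|x_a\|^p\Big)^{1/p}$$
*for all finite sequences $(x_a)$, where the $s_a$ are independent random signs. We write $p(X)$ for the supremum of the types of $X$.*

We use the following standard facts.

1. Type passes to subspaces and quotients, with the same constant. If $X$ has type $p$, so does $X\oplus_1\ell_2$.
2. If a Banach space has some type greater than 1, so does its dual [6, Chapter 13].
3. (Maurey–Pisier [14]; see [16, Chapter 13].) Let $p=p(X)$. For all $m$ and $\eta>0$ there is a linear map $E:\ell_p^m\to X$ with $(1-\eta)|y|_p\le\|Ey\|_X\le|y|_p$.

We denote the exponent conjugate to $p$ by $q$, and put
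$$\alpha(p)=\frac{p}{3p-2},$$
so that $\alpha(p)=q/(q+2)$ for $p>1$. The next lemma is Maurey's sampling argument [17].

**Lemma 1:** *Let $\xi_1,\dots,\xi_K$ be independent copies of a finitely valued random vector $\xi$ in a space of type $p$ with constant $T$. Then*
$$\mathbb E\Big\|\frac1K\sum_a\xi_a-\mathbb E\xi\Big\|\le 2TK^{1/p-1}\big(\mathbb E\|\xi\|^2\big)^{1/2}.$$

**Proof:** By symmetrization, the left side is at most $\frac2K\mathbb E\|\sum_a s_a\xi_a\|\le\frac{2T}{K}(K\,\mathbb E\|\xi\|^p)^{1/p}$. Now use $p\le2$. □

## 3 A Characterization of the Spaces in Which Distances Help

The characterization follows from two bounds.

**Theorem 1:** *Let $p=p(X)$. There is $c=c(p)>0$ such that for all sufficiently large $n$, all $0<\varepsilon\le1/12$ and all $\gamma>0$,*
$$Q_X(n,\varepsilon,\gamma)\ge\begin{cases}cn&\text{if }p=1,\\[2pt] c\min\{(n/\varepsilon^2)^{\alpha(p)},\ n/\log n\}&\text{if }p>1.\end{cases}$$

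**Theorem 2:** *Let $X$ have type $p>1$, and let $\delta>0$. There is $C=C(X,p,\delta)$ such that for all $n\ge2$, $1/n\le\varepsilon\le1$ and $\gamma\le n^{-25}$,*
$$Q_X(n,\varepsilon,\gamma)\le Cn^\delta(n/\varepsilon^2)^{\alpha(p)}.$$

Theorem 1 is proved in Section 3.1 and Theorem 2 in Section 4. Together they give our main result.

**Theorem 3:** *For every infinite dimensional $X$, uniformly over $1/n\le\varepsilon\le1/12$ and $0<\gamma\le n^{-25}$,*
$$Q_X(n,\varepsilon,\gamma)=n^{o(1)}\cdot\min\big\{n,\ (n/\varepsilon^2)^{\alpha(p(X))}\big\}.$$
*If $p(X)=1$ then $Q_X(n,\varepsilon,\gamma)=\Theta(n)$.*

**Proof:** Theorem 1 gives the lower bounds, and exhaustive search gives $Q_X\le n$. If $p(X)>1$, apply Theorem 2 with types $p$ approaching $p(X)$. This suffices because $\alpha$ is continuous and $n/\varepsilon^2\le n^3$. □

**Corollary 1:** *Fix $0<\varepsilon\le1/12$ and let $Q(n)=Q_X(n,\varepsilon,n^{-25})$. The following are equivalent:*

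1. *$Q(n)=o(n)$.*
2. *$Q(n)=O(n^a)$ for some $a<1$.*
3. *$X$ has some type greater than 1.*

*Moreover, $\lim_n\log Q(n)/\log n$ exists and is the same for all equivalent norms on $X$.*

**Example 1:** *In $L_1$, $c_0$ and $C[0,1]$, exhaustive search is optimal up to a constant factor. In $L_r$ the exponent is $r/(3r-2)$ for $1<r\le2$, and it is $1/2$ for $2\le r<\infty$. Thus every exponent in $[1/2,1]$ occurs.*

**Example 2:** *James [11] constructed a non-reflexive space of type 2. It has no equivalent uniformly smooth norm, and yet its exponent is $1/2$.*

### 3.1 Hiding the Target

We reduce learning to finding one exceptional coordinate of a random vector by linear measurements. Gaussian problems of this kind are studied in adaptive sensing [1, 18]. To avoid losing a logarithm when $p=1$, we need an argument that also works for bounded random variables.

Let $p=p(X)$, $\beta=12\varepsilon$ and $S>0$. For $x,w\in\mathbb R^n$ define
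$$F_x(w)=\beta^p\Big|1-\frac{\langle x,w\rangle}{S}\Big|^p+\sum_{j=1}^n\Big(1-\frac{x_j}{S}\Big)|w_j|^p .$$
Call $x$ *valid for $i$* if $x_i=S$ and $|x|_\infty\le S$. Such an $x$ defines an instance in $\ell_p^{n+1}$, whose standard basis we denote by $b_0,\dots,b_n$:
$$c_j=\frac13\Big(\frac{\beta x_j}{S}\,b_0+\Big(1-\frac{x_j}{S}\Big)^{1/p}b_j\Big),\qquad t=c_i=\frac\beta3b_0. \tag{1}$$
The concepts lie in the unit ball, and $|h_w-t|_p=\frac13F_x(w)^{1/p}$.

Take a student that asks $\ell$ queries. Fix its coins, and regard its output as one more query. For any $x$, valid or not, we can run the student with the replies $\frac13\max\{F_x(w),0\}^{1/p}$. Each reply is determined by the inner products of $x$ with $w$ and with $(|w_j|^p)_j$.

The run is therefore determined by $m=2\ell+2$ measurements $y_k=\langle u_k,x\rangle$, where $u_k$ is a function of $y_1,\dots,y_{k-1}$. Assume $m<n$. By the Gram–Schmidt process, with dummy measurements where necessary, we may take the $u_k$ orthonormal. Let $\Pi$ be the orthogonal projection onto their span. It depends only on $y=(y_1,\dots,y_m)$, and its trace is $m$.

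Let $FAR$ be the set of $x$ for which every hypothesis in the run satisfies $F_x(w)\ge(\beta/2)^p$. Membership in $FAR$ depends only on $y$. If $x\in FAR$ is valid, all the hypotheses are at distance at least $2\varepsilon$ from the target.

**Lemma 2:** *For $x\in\mathbb R^r$, let $z_k=\langle f_k,x\rangle$, where $f_1,\dots,f_r$ are orthonormal and $f_k$ is a Borel function of $z_1,\dots,z_{k-1}$. Then $x\mapsto z$ is a bijection that preserves both the standard Gaussian measure and Lebesgue measure.*

**Proof:** The inverse map is $x=\sum_kz_kf_k$. Let $x$ be standard Gaussian. By induction on $k$, conditionally on $z_1,\dots,z_{k-1}$ the component of $x$ orthogonal to $f_1,\dots,f_{k-1}$ is standard Gaussian in that orthogonal complement. Hence $z$ is standard Gaussian. Finally, $|z|=|x|$, and the density of Lebesgue measure with respect to Gaussian measure depends only on the length. □

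Let $\pi$ be a probability density on $\mathbb R$. Under $P_0$ the coordinates of $x$ are independent with density $\pi$. The law $P_i$ is obtained from $P_0$ by setting $x_i=S$. On the set $G_i=\{x:\Pi_{ii}\le1/2\}$ define
$$v=(S-x_i)\frac{e_i-\Pi e_i}{1-\Pi_{ii}},\qquad R_\pm=\prod_{j\ne i}\frac{\pi(x_j\pm v_j)}{\pi(x_j)}.$$
Let $GOOD_i$ be the subset of $G_i$ on which $R_+R_-\ge0.99$.

**Lemma 3:** $P_i(FAR)\ge0.99\,P_0(FAR\cap GOOD_i)^2$.

**Proof:** For real $s,s'$ consider the map
$$\Phi(x)=x+v',\qquad v'=(s'-s)\frac{e_i-\Pi e_i}{1-\Pi_{ii}}.$$
The vector $v'$ is orthogonal to every $u_k$, so $x$ and $\Phi(x)$ produce the same measurements. Hence $\Phi$ is a bijection from $G_i\cap\{x_i=s\}$ to $G_i\cap\{x_i=s'\}$. We claim that it preserves $(n-1)$-dimensional Lebesgue measure.

Let a bar denote deletion of coordinate $i$. Apply the Gram–Schmidt process to $\bar u_1,\dots,\bar u_m$ and complete the result to an orthonormal basis $f_1,\dots,f_{n-1}$. Use a fixed Borel rule for the completion, and for choosing $f_k$ when $\bar u_k$ depends linearly on its predecessors. There is no such dependence on $G_i$, since the Gram matrix of the $\bar u_k$ has least eigenvalue $1-\Pi_{ii}$.

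On each of the two hyperplanes use the coordinates $z_k=\langle f_k,\bar x\rangle$. On a fixed hyperplane $y_k$ is a function of $z_1,\dots,z_k$, so Lemma 2 applies to these coordinates. The map $\Phi$ adds $\langle f_k,\bar v'\rangle$ to $z_k$. For $k>m$ this is zero, because $\bar v'$ is in the span of the $\bar u_l$. For $k\le m$ it is determined by the identities
$$\langle\bar u_l,\bar v'\rangle=-(s'-s)u_l(i),\qquad l\le k,$$
and so it is a function of $z_1,\dots,z_{k-1}$. A map that shifts each coordinate by a function of the preceding ones preserves Lebesgue measure. This proves the claim.

Apply the claim with $s'=S$ and with $s'=2s-S$, and integrate against $\pi(s)\,ds$. This gives
$$\mathbb E_0[1_{FAR\cap G_i}R_+]\le P_i(FAR),\qquad \mathbb E_0[1_{G_i}R_-]\le1.$$
By the Cauchy–Schwarz inequality,
$$\sqrt{0.99}\,P_0(FAR\cap GOOD_i)\le\mathbb E_0\big[1_{FAR\cap G_i}\sqrt{R_+R_-}\big]\le\sqrt{P_i(FAR)}.\qquad\square$$

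**Proof (of Theorem 1):** Suppose that $\ell$ is below the stated bound, with $c$ sufficiently small. We first choose $\pi$ and $S$, independently of the student's coins, so that
$$\frac1n\sum_iP_0(FAR\cap GOOD_i)\ge0.9. \tag{2}$$

*The case $p=1$.* Take $S=2$, and take $\pi(s)$ proportional to $(1-s^2)^4$ on $(-1,1)$. Under $P_0$, every $w$ satisfies
$$F_x(w)\ge\beta(1-|w|_1/2)+|w|_1/2\ge\beta,$$
so $P_0(FAR)=1$.

Put $\delta_j=1-|x_j|$ and $Z_i=\sum_j\Pi_{ij}^2/\delta_j^2$, and note that $Z_i\ge\Pi_{ii}$. Suppose $Z_i\le10^{-6}$. For $j\neq i$ we then have $|v_j|\le6|\Pi_{ij}|\le\delta_j/2$. Between $x_j-v_j$ and $x_j+v_j$ we therefore have $|(\ln\pi)''|\le32/\delta_j^2$. It follows that $R_+R_-\ge e^{-1152Z_i}\ge0.99$, so $x\in GOOD_i$. Furthermore,
$$\sum_iZ_i=\sum_j\frac{\Pi_{jj}}{\delta_j^2}\le\Big(m\sum_j\delta_j^{-4}\Big)^{1/2}.$$
Since $\mathbb E_0\delta_j^{-4}$ is a finite constant, the average of $\mathbb E_0Z_i$ is $O(\sqrt{m/n})$. Markov's inequality gives (2).

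*The case $p>1$.* Take $\pi$ standard Gaussian. By Lemma 2, the $y_k$ are independent standard Gaussians under $P_0$. Thus $(\Pi x)_j=\sum_ku_k(j)y_k$ can be written as a Brownian stochastic integral with quadratic variation $\Pi_{jj}\le1$. The Burkholder–Davis–Gundy inequality gives
$$\mathbb E_0|(\Pi x)_j|^q\le C_q\mathbb E_0\Pi_{jj}^{q/2}\le C_q\mathbb E_0\Pi_{jj}.$$
Hence $\mathbb E_0|\Pi x|_q^q\le C_qm$. Put
$$S=\max\big\{4\sqrt{\ln n},\ 2\beta(100C_qm)^{1/q}\big\}.$$
With $P_0$-probability at least $0.98$, both $|x|_\infty\le S/2$ and $|\Pi x|_q\le S/(2\beta)$.

These two inequalities imply $x\in FAR$. Indeed, let $w$ be a hypothesis in the run. If $|w|_p\ge\beta$, the second term of $F_x(w)$ is at least $\beta^p/2$. Otherwise $|\langle x,w\rangle|=|\langle\Pi x,w\rangle|\le S/2$, and the first term is at least $(\beta/2)^p$.

If in addition $\Pi_{ii}\le10^{-4}S^{-2}$, then
$$R_+R_-=\exp\Big(-\sum_{j\ne i}v_j^2\Big)\ge\exp(-8S^2\Pi_{ii})\ge0.99.$$
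The fraction of indices that violate this additional condition is at most $10^4S^2m/n$. Since $S^2m=O(m\log n+\varepsilon^2m^{1+2/q})$, this fraction is below $0.05$ when $c$ is small. This proves (2).

*Passing to $X$.* By (2), Lemma 3 and convexity, the average of $P_i(FAR)$ exceeds $0.8$ for every setting of the coins. Choose $i$ uniformly, draw $x$ from $P_i$, and let the coins be random. The vector $x$ is valid for $i$ with probability at least $0.99$. There is also a finite $L$ such that all replies are at most $L$ with probability at least $0.99$.

Map the instance (1) into $X$ by Fact 3, with $\eta<\min\{1/2,\gamma/L\}$. Whenever the distance in $\ell_p^{n+1}$ is at most $L$, it is a legal reply for the instance in $X$, and we let the teacher give it. Distances of at least $2\varepsilon$ remain greater than $\varepsilon$. The student therefore fails with probability at least $0.78$ on average, and so it fails with probability greater than $1/3$ on some instance. □

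## 4 The Complexity of the Student

We now prove Theorem 2. Fix an integer $D>2/\delta$. Constants may depend on $X$, $p$ and $D$, and $\tilde O$ hides such constants and constant powers of $\log n$. We assume that $n$ is large, since exhaustive search handles bounded $n$.

### 4.1 From Distances to Functionals

Let $U=\mathbb R^{n+1}$, with basis $e_0,\dots,e_n$, and define
$$\|u\|=\Big\|u_0t+\sum_{j=1}^nu_jc_j\Big\|_X+n^{-2}|u|.$$
Then
$$n^{-2}|u|\le\|u\|\le n|u|,\qquad\|u\|\le2|u|_1 .$$
We denote the dual norm by $\|\cdot\|_*$. The space $U$ embeds isometrically in $X\oplus_1\ell_2$. By Facts 1 and 2, $U$ has type $p$ with some constant $T$, and $U^*$ has some type $p_*>1$ with some constant $T_*$. None of these parameters depends on $n$ or on the instance.

One query estimates $\|u\|$ to within $2n^{-25}|u|$. To do so, increase $|u_0|$ to $n^{-25}|u|$ if it is smaller, and call the resulting coordinate $u_0'$. Ask the query $w=-(u_1,\dots,u_n)/u_0'$, multiply the reply by $|u_0'|$, and add $n^{-2}|u|$.

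**Definition 3:** *Let $\zeta=n^{-4}$. A* probe *is a linear functional $\varphi$ on $U$, with $\|\varphi\|_*\le1$, that the student can evaluate at any $u$ with error at most $\zeta|u|$, using at most one query. A* combination *is a sum $\sum_a\lambda_a\varphi_a$ of probes with known coefficients. Its* length *is the number of terms, and its* weight *is $\sum_a|\lambda_a|$.*

The student does not read all $n+1$ coordinates of a probe. It evaluates the probe only where a value is needed. The following lemma uses the observation of Lee, Sidford and Vempala [13] that a convex function is nearly linear close to a random point.

**Lemma 4:** *Given $x\ne0$, the student can use one query to obtain, with probability at least $1-n^{-5}$, a probe $\varphi$ with $\varphi(x)\ge\|x\|-\zeta|x|$.*

**Proof:** Assume $|x|=1$. Put $\rho=n^{-6}$ and $h=n^{-19}$. Draw $z$ uniformly from $x+[-\rho,\rho]^{n+1}$, and estimate $\|z\|$. Let $\varphi$ be the almost surely unique functional with $\|\varphi\|_*\le1$ and $\varphi(z)=\|z\|$. Then
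$$\varphi(x)\ge\|x\|-2\|z-x\|\ge\|x\|-4(n+1)\rho\ge\|x\|-\zeta.$$

Let $\Delta_j=\|z+he_j\|+\|z-he_j\|-2\|z\|\ge0$. As a function of $z_j$ it has the form $G(z_j)-G(z_j-h)$ with $|G|\le2h$. Its integral over any interval is thus at most $4h^2$, and $\mathbb E\Delta_j\le2h^2/\rho$. Hence all the $\Delta_j$ are at most $\rho h$, except with probability $2(n+1)h/\rho^2\le n^{-5}$.

Assume this event. The function $u\mapsto\|z+u\|-\|z\|-\varphi(u)$ is convex and nonnegative, and its values at $\pm he_j$ sum to $\Delta_j$. It is therefore at most $\rho h$ whenever $|u|_1\le h$. Consequently, for every $u\ne0$, the quantity
$$\frac{|u|_1}{h}\Big(\Big\|z+\frac{hu}{|u|_1}\Big\|-\|z\|\Big)$$
is within $\rho|u|_1$ of $\varphi(u)$. One further query estimates this quantity to within $8n^{-25}|u|_1/h$. The total error is at most $9n^{-6}|u|_1\le\zeta|u|$. □

### 4.2 Matching a Functional on a Small Subspace

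Put $N=n/\varepsilon^2$. Let $b$ be the least positive integer with $2^{bD}\ge N^{2/(q+2)}$, and set
$$J=bD,\qquad d=J+1,\qquad W=4d\,2^D.$$
Since $N\le n^3$ and $q\ge2$,
$$2^J=\Theta(N^{2/(q+2)})=O(n^{3/2}).$$
In particular, $d$ and $W$ are $O(\log n)$.

The student will try to approximate the known functional
$$g_0(u)=\varepsilon u_0$$
by a combination of small weight. This functional equals $\varepsilon$ on $e_0$ and vanishes on $e_1,\dots,e_n$. If $t=c_i$, however, a combination of small weight takes almost the same value on $e_0$ and on $e_i$. An approximation that is good on $e_0$ and good on average over $e_1,\dots,e_n$ will therefore make the index $i$ stand out.

Call $g$ *admissible* if either $g=g_0$, or $g$ is a combination of weight at most $4W$ with $\|g\|_*\le1$. In both cases,
$$|g(u)|\le\|u\|\quad\text{whenever }u_0=0. \tag{3}$$

We say that the run is *interrupted* if the student finds a hypothesis known to be successful, or if a random choice in Lemma 4 or in Lemma 6 below fails. The student need not detect such failures, and we bound their probability at the end.

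The next procedure uses the barycentric spanners of Awerbuch and Kleinberg [2].

**Lemma 5:** *There is a procedure $MATCH_0(g,V)$, for admissible $g$ and subspaces $V\subseteq U$ of dimension at most $d$, which unless interrupted returns a combination $\psi$ of length at most $d$ and weight at most $4d$ such that*
$$|(\psi-g)(v)|\le n^{-3}|v|\qquad(v\in V).$$
*It uses at most $d$ evaluations of $g$ and $\tilde O(1)$ other queries.*

**Proof:** Fix a Euclidean orthonormal basis $(v_a)$ of $V$. For a functional $f$, let $\hat f$ be the linear functional on $V$ defined by the measured values of $f$ on this basis. For a probe, $|(\hat\varphi-\varphi)(v)|\le\sqrt d\,\zeta|v|$.

Begin with the probes $\varphi_a=n^{-2}\langle v_a,\cdot\rangle$, which are known exactly. Let $(x_a)$ be the basis of $V$ dual to $(\hat\varphi_a)$. For each $a$, obtain a probe $\varphi$ at $x_a$ by Lemma 4. If $|\hat\varphi(x_a)|>2$, replace $\varphi_a$ by $\varphi$, recompute the dual basis, and repeat the tests.

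A replacement at least doubles $|\det(\hat\varphi_a(v_{a'}))|$. This determinant starts at $n^{-2\dim V}$, and by Hadamard's inequality it never exceeds $(2n)^{\dim V}$. So there are $O(d\log n)$ replacements. When they stop,
$$\|x_a\|\le2+(1+\sqrt d)\zeta|x_a|\le2+(1+\sqrt d)n^{-2}\|x_a\|,$$
and hence $\|x_a\|\le3$ for every $a$.

If $g\neq g_0$, then $|\hat g(x_a)|\le3+4W\sqrt d\,\zeta|x_a|\le4$. If $g=g_0$, then $\hat g=g$ on $V$. Should $|g_0(x_a)|>4$ for some $a$, the vector $u=x_a/(x_a)_0$ has $u_0=1$ and $\|u\|<\varepsilon$. In that case the student outputs the successful hypothesis $-(u_1,\dots,u_n)$ and stops.

Otherwise return $\psi=\sum_a\hat g(x_a)\varphi_a$, which has weight at most $4d$. Since $\sum_a\hat g(x_a)\hat\varphi_a=\hat g$, for $v\in V$ we have
$$|(\psi-g)(v)|\le(4d+4W)\sqrt d\,\zeta|v|\le n^{-3}|v|.\qquad\square$$

### 4.3 Matching a Functional on Most Concepts

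The type of the dual space is used only in the following lemma.

**Lemma 6:** *There is $M=\tilde O(1)$ with the following property. Given a combination $\psi$ of weight at most $W$, the student can draw, without queries, a combination $\chi$ of length at most $M$ and no larger weight, such that $\|\psi-\chi\|_*\le1/2$ with probability at least $1-n^{-5}$.*

**Proof:** Let $\psi=\sum_a\lambda_a\varphi_a$ have weight $\omega$, which we may assume is positive. Let $\chi$ be the average of $M$ independent copies of the random functional that equals $\omega\,\mathrm{sign}(\lambda_a)\varphi_a$ with probability $|\lambda_a|/\omega$. By Lemma 1,
$$\mathbb E\|\psi-\chi\|_*\le2T_*WM^{1/p_*-1}.$$
Changing one sample changes this norm by at most $2W/M$. By the bounded differences inequality, the norm exceeds its mean by more than $1/4$ with probability at most $e^{-M/(32W^2)}$. A suitable $M=\tilde O(1)$ makes the mean at most $1/4$ and this probability at most $n^{-5}$. □

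We measure the size of a functional on the concepts by
$$\sigma(f)=\Big(\frac1n\sum_{j=1}^nf(e_j)^2\Big)^{1/2}.$$
For $1\le k\le J$ we define two procedures. The first calls the preceding level twice and makes the two errors nearly orthogonal. This form of recursion resembles Chubanov's algorithm for linear systems [5].

**Procedure $PAIR_k(g,V)$.**

1. Compute $\psi_1=MATCH_{k-1}(g,V)$.
2. Draw $K_k=\lceil(8T(W+1)J\,2^{k/2})^q\rceil$ independent uniform indices $j_a\in\{1,\dots,n\}$. Let $\hat r_a$ be the measured value of $(\psi_1-g)(e_{j_a})$, and put $x=K_k^{-1}\sum_a\hat r_ae_{j_a}$.
3. Compute $\psi_2=MATCH_{k-1}(g,V+\mathbb Rx)$.
4. Return $(\psi_1+\psi_2)/2$.

The second procedure shortens the combination once every $b$ levels. Put $R=\lceil4\log_2n\rceil$.

**Procedure $MATCH_k(g,V)$.** If $b$ does not divide $k$, return $PAIR_k(g,V)$. Otherwise set $g^{(0)}=g$, and for $l=0,\dots,R-1$:

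1. Compute $\psi^{(l)}=PAIR_k(g^{(l)},V)$.
2. Draw $\chi^{(l)}$ from $\psi^{(l)}$ by Lemma 6.
3. Set $g^{(l+1)}=2(\psi^{(l)}-\chi^{(l)})$.

Return $\sum_{l<R}2^{-l}\chi^{(l)}$.

In the next lemma, expectations are conditional on everything preceding the call, and the error of an interrupted call is counted as zero.

**Lemma 7:** *Let $0\le k\le J$, let $g$ be admissible, and let $\dim V\le d-k$. Unless interrupted, $MATCH_k(g,V)$ returns a combination $\psi$ such that*

*(a) its weight is at most $4d\,2^{\lfloor k/b\rfloor}$;*

*(b) $|(\psi-g)(v)|\le3^{\lfloor k/b\rfloor}n^{-3}|v|$ for all $v\in V$.*

*Moreover,*

*(c) $\mathbb E\,\sigma(\psi-g)^2\le s_k^2$, where*
$$s_k^2=(10d)^2\,9^{\lfloor k/b\rfloor}\Big(\frac{1+1/J}{2}\Big)^k.$$

**Proof:** For $k=0$, Lemma 5 gives (a) and (b). By (3), $|(\psi-g)(e_j)|\le2(4d+1)\le10d$ for $j\ge1$, which gives (c).

Assume the lemma for $k-1$, and consider $PAIR_k$ on an admissible input. Its output is an average, so it satisfies (a) and (b) with the bounds of level $k-1$. Write $r_1=\psi_1-g$, $r_2=\psi_2-g$ and $s=s_{k-1}$, and note that $s\ge2^{-k/2}$. Define
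$$\bar x=\frac1n\sum_{j=1}^nr_1(e_j)e_j,\qquad x'=\frac1{K_k}\sum_ar_1(e_{j_a})e_{j_a}.$$
Then
$$\sigma\Big(\frac{r_1+r_2}2\Big)^2=\frac{\sigma(r_1)^2+\sigma(r_2)^2}{4}+\frac{r_2(\bar x)}2. \tag{4}$$

The vectors $x$ and $x'$ differ only through measurement errors, so $\|x-x'\|=\tilde O(\zeta)$. Also $|x|=\tilde O(1)$, so (b) for the second call gives $|r_2(x)|=\tilde O(n^{-3})$. By (3), $|r_2(u)|\le(W+1)\|u\|$ whenever $u_0=0$. Therefore
$$r_2(\bar x)\le(W+1)\|\bar x-x'\|+\tilde O(n^{-3}).$$
This bound holds however $r_2$ depends on the sampled indices.

Given $r_1$, Lemma 1 and $\|e_j\|\le2$ bound the mean of $\|\bar x-x'\|$ by $4TK_k^{-1/q}\sigma(r_1)$. Hence
$$\mathbb E\,r_2(\bar x)\le4T(W+1)K_k^{-1/q}s+\tilde O(n^{-3})\le\frac{s^2}{2J}+\tilde O(n^{-3})\le\frac{s^2}J.$$
The last step uses $s^2\ge2^{-J}=\Omega(n^{-3/2})$. By (4), the error of $PAIR_k$ has mean square at most
$$\tilde s^2=s^2\,\frac{1+1/J}2.$$
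This completes the induction step when $b$ does not divide $k$.

Now suppose that $b$ divides $k$. Unless the run is interrupted, each $g^{(l+1)}$ has weight at most $4W$ and dual norm at most 1, so it is admissible. The output $\psi$ has weight at most twice the bound for $PAIR_k$, which proves (a). Since $\chi^{(l)}=\psi^{(l)}-g^{(l+1)}/2$, we have the identity
$$\psi-g=\sum_{l<R}2^{-l}\big(\psi^{(l)}-g^{(l)}\big)-2^{-R}g^{(R)}. \tag{5}$$
The last term has dual norm at most $n^{-4}$. Its value at $v$ is thus at most $n^{-3}|v|$ in absolute value, and (b) follows from (5). Finally, Minkowski's inequality applied to (5) gives
$$\big(\mathbb E\,\sigma(\psi-g)^2\big)^{1/2}\le2\tilde s+2n^{-4}\le3\tilde s=s_k.\qquad\square$$

**Lemma 8:** *Until it returns or is interrupted, $MATCH_J(g_0,\mathbb Re_0)$ asks $\tilde O(2^{Jq/2+b})$ queries and invokes Lemmas 4 and 6 a total of $\tilde O(2^J)$ times. Its output has length $\tilde O(1)$.*

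**Proof:** At a level divisible by $b$, including levels $0$ and $J$, the output has length at most $\max\{d,RM\}=\tilde O(1)$. Between such levels the length at most doubles at each level. Thus all outputs of $MATCH$ and $PAIR$ have length $\tilde O(2^b)$. So do all the inputs $g^{(l+1)}$, since each is built only from $\psi^{(l)}$ and $\chi^{(l)}$. Every evaluation of a functional therefore costs $\tilde O(2^b)$ queries.

Only $D$ levels contain the loop of length $R$. Hence there are at most $R^D2^{J-k}$ calls of $PAIR_k$ and at most $R^D2^J$ calls of $MATCH_0$. This bounds the number of invocations of Lemmas 4 and 6. Apart from its recursive calls, a call of $PAIR_k$ costs $\tilde O(2^bK_k)=\tilde O(2^{b+kq/2})$ queries. Since $q\ge2$, the total cost is
$$\tilde O\Big(2^b\sum_{k=0}^J2^{J-k}2^{kq/2}\Big)=\tilde O(2^{Jq/2+b}).\qquad\square$$

### 4.4 Finding the Target

**Proof (of Theorem 2):** The student runs $MATCH_J(g_0,\mathbb Re_0)$, and gives up if the query bound of Lemma 8 is exceeded. The probability that some invocation of Lemma 4 or Lemma 6 fails is $\tilde O(2^Jn^{-5})=o(1)$. If none fails, the student either finds a successful hypothesis or obtains a combination $\psi$ of length $\tilde O(1)$ and weight at most $W$.

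Let $t=c_i$. Then $\|e_0-e_i\|=\sqrt2\,n^{-2}$. By Lemma 7(b) and $\varepsilon\ge1/n$,
$$\psi(e_i)\ge\varepsilon-3^Dn^{-3}-\sqrt2\,Wn^{-2}\ge0.9\,\varepsilon.$$
Put $H=20ns_J^2=\tilde O(n2^{-J})$. Since $\sigma(\psi)=\sigma(\psi-g_0)$, Lemma 7(c) and Markov's inequality show that an uninterrupted run returns a $\psi$ with $\sum_{j\ge1}\psi(e_j)^2>H$ with probability at most $1/20$. Assume that this does not happen.

The student now applies the CountSketch method [4]. It places the indices $1,\dots,n$ independently and uniformly in $B=\lceil1600H/\varepsilon^2\rceil$ buckets and gives them independent random signs. It then evaluates $\psi$ on the signed sum of the $e_j$ in each bucket. The exact value for the bucket of $j$, multiplied by the sign of $j$, has mean $\psi(e_j)$ and variance at most $H/B$. It is therefore within $\varepsilon/20$ of $\psi(e_j)$ with probability at least $3/4$. The measurement error is at most $W\zeta\sqrt n\le\varepsilon/20$. Medians over $O(\log n)$ repetitions thus estimate all the $\psi(e_j)$ to within $\varepsilon/10$, with probability at least $0.95$.

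The indices with estimate at least $0.8\varepsilon$ include $i$. Each of them has $\psi(e_j)\ge0.7\varepsilon$, so there are at most $3H/\varepsilon^2$ of them (the student gives up if there are more). The student queries these concepts and outputs one with the smallest reply. Its distance from the target is at most $2\gamma\le\varepsilon$.

The probability of failure is at most $0.1+o(1)$. The number of queries is
$$\tilde O\big(2^{Jq/2+b}+N2^{-J}\big)=\tilde O\big(2^bN^{q/(q+2)}\big).$$
Since $2^b=O(n^{3/(2D)})$ and $D>2/\delta$, this is $O(n^\delta N^{\alpha(p)})$. □

The student uses no information about $X$ beyond the four numbers $p,T,p_*,T_*$.

## 5 The Relation to Other Models

Our student differs from the exhaustive student of [3] in two ways: it queries points outside the class, and it tosses coins. Both are necessary. By Fact 3, every infinite dimensional space contains almost equilateral classes of any size. Queries inside such a class are no better than those in the discrete space of [3, Example 4]. The need for coins follows from the construction of Section 3.1.

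**Claim 1:** *For every infinite dimensional $X$, $\varepsilon\le1/12$ and $\gamma>0$, a deterministic student needs at least $n/2-1$ queries.*

**Proof:** Take $S=1$ and run the student with $x=0$. If $2\ell+2<n$, some nonzero vector $x$ is orthogonal to all the measurements in this run. Scale it so that $x_i=|x|_\infty=1$ for some $i$. Then $x$ is valid for $i$, and every hypothesis in the run satisfies $F_x(w)=F_0(w)\ge\beta^p$. The student therefore fails on the instance (1). This instance is transferred to $X$ as in the proof of Theorem 1. □

The metrics $P(a\triangle b)$ that connect [3] to PAC learning are $L_1$ metrics, and distance queries in them are correlational statistical queries. Feldman [9] proves lower bounds for such queries under an unknown distribution. Theorem 1 does not settle the complexity of that setting, because there the concepts are known sets and the student may combine them by Boolean operations.

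We have not optimized the precision $n^{-25}$. The lower bound holds for every positive precision, and its proof also covers exact replies whenever $X$ contains the spaces $\ell_{p(X)}^m$ isometrically, as $L_r$ does. We do not know the complexity for coarse precision in general spaces, or whether the factor $n^\delta$ in Theorem 2 can be removed.
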